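# Minimum Norm Selection with Gaussian and Multiquadric Kernels: Settling Gutmann's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimizing a function that is expensive to evaluate is a routine task in machine learning. Gutmann's method, a form of the probability of improvement rule, evaluates next at the point where a target value can be interpolated with the smallest norm. In 2001 Gutmann proved that, for three spline kernels, the method converges for every continuous objective if the target is ambitious infinitely often. He conjectured the same for the Gaussian and multiquadric kernels. This paper disproves the conjecture for both kernels and proves a corrected version. The method converges in every dimension if the ambitious steps have upper density one, and on an interval this condition is also necessary.

## 1 Introduction

Tuning a model or an experiment often means optimizing a function from a small number of evaluations. A common approach fits a kernel interpolant to the values seen so far and uses it to choose the next evaluation. The Gaussian kernel is a frequent default, although its function space contains only analytic functions and real objectives need not be analytic. It is therefore important to know whether a selection rule still finds the optimum of a merely continuous function.

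One of the oldest rules maximizes the probability of exceeding a target value [10]. Its deterministic form is Gutmann's radial basis function method [7], which adds the target as a hypothetical observation wherever this gives the interpolant of least norm. For linear, cubic and thin plate splines, Gutmann showed that the evaluations become dense if the target is sufficiently ambitious at infinitely many steps. His proof excludes the Gaussian and multiquadric kernels, and he conjectured that the result holds for them too.

The obstacle is analyticity. With a spline kernel, the interpolant stays uncertain inside any ball that has not been sampled. With an analytic kernel, the uncertainty can tend to zero everywhere while most of the domain is never visited. The density theorem for expected improvement [14] excludes the Gaussian kernel for this reason, and Yarotsky [19] showed that expected improvement can then fail. Greedy variance maximization [5] and its relaxations are known to fill the domain for kernels of finite smoothness [13, 17]. There are related results for polynomial interpolation [2, 3], and convergence rates for other acquisition rules [4, 15]. To our knowledge, none of this work decides Gutmann's conjecture.

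Gutmann's method resembles the MaxiMin active learner of Karzand and Nowak [9]. They score an example by the minimum norm interpolant that would result from labeling it, and they measure the result in two ways: by its function norm, and by how much it changes the predictions on a pool of data. The first score, with a target in place of a class label, is Gutmann's criterion. We analyze it through a quantity similar to the second. An ambitious step has a small data-based score on *every* pool, so we can choose the pool afterwards, inside a region that the method has neglected.

We prove the following for both kernels.

- **The conjecture is false.** On an interval, any positive fraction of greedy steps can create a region that is never explored. This happens even if 99 of every 100 steps maximize the variance.
- **Density one is enough.** In every dimension, the method converges for all continuous objectives if the ambitious steps have upper density one. If all steps are ambitious, it fills a convex domain at a polynomial rate.
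- **The rate on an interval is nearly optimal.** If all steps are ambitious, the largest gap after $n$ evaluations is $O(\ln^2 n/n)$.

## 2 The Selection Criterion

### 2.1 Sequential optimization

We wish to maximize a continuous function $F$ on a compact set $\mathcal X\subseteq[-1,1]^d$ that is the closure of its nonempty interior. The method evaluates $F$ at distinct *nodes* $x_1,x_2,\dots$, of which the first $n_0\ge1$ are given. It *converges* if $\max_{i\le n}F(x_i)\to\max_{\mathcal X}F$. Dense nodes imply convergence. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathcal X$.

### 2.2 Minimum norm interpolating function

Fix $\gamma>0$. The Gaussian kernel $e^{-\gamma|x|^2}$ and the multiquadric kernel $\sqrt{|x|^2+\gamma^2}$ have spectral densities satisfying, respectively,
$$S(\xi)\asymp e^{-|\xi|^2/(4\gamma)}\qquad\text{and}\qquad S(\xi)\asymp|\xi|^{-d-1}(1+|\xi|)^{d/2}e^{-\gamma|\xi|}.\tag{1}$$

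Let $\Pi$ be the space of polynomials up to some fixed degree. The *standard* choice is $\{0\}$ for the Gaussian and the constants for the multiquadric, and larger spaces are allowed. As in [7], no nonzero member of $\Pi$ may vanish at all the initial nodes.

The native space $\mathcal F$ consists of the real functions
$$g(x)=\pi(x)+\int E(\xi,x)\hat g(\xi)\,d\xi,\qquad \pi\in\Pi,\qquad\|g\|^2:=\int\frac{|\hat g|^2}{S}<\infty,\tag{2}$$
where $E=e^{i\xi\cdot x}$ for the Gaussian and $E=e^{i\xi\cdot x}-1$ for the multiquadric. We call $\|\cdot\|$ a norm although it vanishes on $\Pi$.

For $n\ge n_0$, let $I_ng$ be the member of $\mathcal F$ of least norm that agrees with $g$ at $x_1,\dots,x_n$. It is linear in $g$ and is the usual radial basis function interpolant. See [16, Chapters 8, 10 and 13] for these facts. Put $f_n=I_nF$ and
$$\mathcal G_n=\{g\in\mathcal F:\|g\|\le1,\ g(x_1)=\dots=g(x_n)=0\},$$
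$$\sigma_n(u)=\sup_{g\in\mathcal G_n}g(u),\qquad s_n=\|\sigma_n\|_\infty.$$
The function $\sigma_n$ is the posterior standard deviation of the associated Gaussian process. It is positive away from the nodes and nonincreasing in $n$.

For a point $u$ that is not a node, let $f_\ell^u$ be the minimum norm interpolant of the current data and the extra pair $(u,\ell)$. Let $v^u$ be the function of least norm that vanishes at $x_1,\dots,x_n$ and equals one at $u$. The following standard identities appear, in different notation, in [7] and in the proof of Proposition 1 of [9].

**Proposition 1.** *We have*
$$f_\ell^u=f_n+(\ell-f_n(u))v^u,\qquad \|f^u_\ell\|^2=\|f_n\|^2+\frac{(\ell-f_n(u))^2}{\sigma_n(u)^2}.$$
*Moreover $\|v^u\|=1/\sigma_n(u)$, $|v^u|\le\sigma_n/\sigma_n(u)$, and $|g-I_ng|\le\|g\|\sigma_n$ for all $g\in\mathcal F$.*

*Proof.* The members of $\mathcal F$ that vanish at the nodes form a Hilbert space, in which evaluation at $u$ has norm $\sigma_n(u)$. Hence $\|v^u\|=1/\sigma_n(u)$. Every minimum norm interpolant is orthogonal to this space. Pythagoras' theorem gives the two identities and $\|g-I_ng\|\le\|g\|$. The pointwise bounds follow from the definition of $\sigma_n$. ∎

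### 2.3 Two notions of score

Let $M_n=\max_{\mathcal X}f_n$. At step $n$, Gutmann's method picks a target $\ell_n\in[M_n,\infty]$. The value $M_n$ is admissible only if $f_n$ does not attain it at a node. The next node minimizes the *function norm score*:
$$x_{n+1}\in\arg\min_u\|f^u_{\ell_n}\|=\arg\min_u\frac{\ell_n-f_n(u)}{\sigma_n(u)}.\tag{3}$$
For $\ell_n=\infty$ it maximizes $\sigma_n$. Ties are broken arbitrarily.

Let $\Delta_n=\min_{i<n}|x_n-x_i|$. Gutmann's condition, written for maximization, is
$$\ell_n-M_n>\tau\Delta_n^{\rho/2}\|f_n\|_\infty,\tag{G}$$
with constants $\tau>0$ and $0\le\rho<2$. His Theorem 7 states that, for his three spline kernels, the nodes are dense if (G) holds for infinitely many $n$. (For the linear spline he requires $\rho<1$.) **The conjecture is that this remains true for the Gaussian and multiquadric kernels.**

It is convenient to remove $\Delta_n$ from the condition. Fix $\tau>0$ and $\kappa\ge0$. We call step $n$, and the node it selects, *ambitious* if
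$$\ell_n-M_n>\tau n^{-\kappa}\|f_n\|_\infty.$$
An infinite target is ambitious and satisfies (G). Let $z_n$ count the nodes among $x_1,\dots,x_n$ that are not ambitious, including the initial ones.

Write $v_{n+1}$ for the function $v^u$ at step $n$ with $u=x_{n+1}$. It is the change in the interpolant per unit change in the new label. Borrowing a term from [9], define the *data-based score* of this node on a finite pool $\mathcal U\subseteq\mathcal X$ as
$$\mathsf{score}_{\mathcal U}(x_{n+1})=\sum_{x\in\mathcal U}v_{n+1}(x)^2.$$

**Proposition 2.** *Let $\lambda_n=(1+2n^\kappa/\tau)^{-1}$. If step $n$ is ambitious, then $\sigma_n(x_{n+1})\ge\lambda_ns_n$, and $\mathsf{score}_{\mathcal U}(x_{n+1})\le|\mathcal U|/\lambda_n^2$ for every pool $\mathcal U$.*

*Proof.* The first claim is immediate if $\ell_n=\infty$. Otherwise, comparing $x_{n+1}$ with a maximizer of $\sigma_n$ in (3) gives
$$\frac{\sigma_n(x_{n+1})}{s_n}\ge\frac{\ell_n-M_n}{\ell_n-M_n+2\|f_n\|_\infty}\ge\lambda_n.$$
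Proposition 1 then gives $\|v_{n+1}\|_\infty\le1/\lambda_n$. ∎

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mathcal X$, the kernel, $\Pi$, the initial nodes, $\tau$ and $\kappa$.

## 3 Minimum Norm Selection in Any Dimension

Ambitious steps explore the whole domain, provided that there are few other steps. The following corollary makes this precise. For $n\ge2$ put
$$h_n=\left(\frac{\ln n}{n^{1/d}}\right)^{1/(d+1)}.$$

**Corollary 1.** *For both kernels and every continuous objective, the following hold.*

1. *If $\liminf z_n/n=0$, the nodes are dense and the method converges.*
2. *If $\mathcal X$ is convex, every point of $\mathcal X$ is within $C\big((z_n/n)^{1/d}+h_n\big)$ of one of the first $n$ nodes.*
3. *If $\mathcal X$ is convex and (G) holds at all but finitely many steps, the nodes are dense.*

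In particular, greedy variance maximization produces dense nodes. The corollary follows from the next two results. The first shows that each region receives a share of the nodes proportional to its volume.

**Theorem 1 (Coverage).** *There are constants $c,C$ with the following property. For every $n\ge2$ and every axis-parallel cube $Q\subseteq\mathcal X$ of half-width $h\ge Ch_n$, at least $ch^dn-z_n$ of the first $n$ nodes are ambitious and lie in $Q$.*

The proof appears in Appendix B. If $Q$ is neglected, many functions are exponentially small at the nodes, large in $Q$, and yet accurately interpolated. Interpolation must then expand volumes by a large factor. Hadamard's inequality bounds this factor by the product of the data-based scores, which is small.

**Proposition 3.** *Suppose that $\mathcal X$ is convex and (G) holds at all but finitely many steps. Then, for a suitable choice of $\tau$ and $\kappa$, all but finitely many steps are ambitious.*

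The proof appears in Appendix A.

*Proof of Corollary 1.* Every nonempty relatively open subset of $\mathcal X$ contains a cube. Applying Theorem 1 along a subsequence with $z_n/n\to0$ gives part 1. If $\mathcal X$ is convex, $x\in\mathcal X$ and $t\le\operatorname{diam}\mathcal X$, the part of $\mathcal X$ within distance $t$ of $x$ contains a cube of half-width $ct$. This gives part 2. Part 3 follows from part 1 and Proposition 3. ∎

## 4 Minimum Norm Selection in One Dimension

In this section $\mathcal X=[-1,1]$.

### 4.1 Greedy steps prevent exploration

On an interval, we can say exactly which schedules of ambitious steps guarantee convergence.

**Corollary 2.** *Fix either kernel, any initial nodes, and a set $\mathcal A$ of steps. The following are equivalent.*

1. *The method converges for every continuous objective and all admissible targets that are ambitious on $\mathcal A$.*
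2. *$\limsup_n|\mathcal A\cap[1,n]|/n=1$.*

*If the second condition fails, the method can fail on a $C^\infty$ objective even with $\ell_n=\infty$ for all $n\in\mathcal A$. Hence Gutmann's conjecture is false for both kernels.*

Call step $n$ *greedy* if $f_n(x_{n+1})\ge M_n-1/n$. For example, the target $\ell_n=M_n$ gives a greedy step. The next theorem shows that the cluster formed by greedy steps repels all later ambitious steps.

**Theorem 2 (Blind spot).** *Let $F_0\in\mathcal F$ have a unique maximizer $x^*$ on $[-1,1]$, with $|x^*|<1$. The following hold for runs on $F_0$.*

1. *In every run, at every sufficiently late step, some admissible target makes the step greedy.*
2. *Suppose that all but finitely many steps are ambitious or greedy, and that the greedy steps have lower density greater than $\eta>0$. Then $x^*$ is the only accumulation point of the nodes in $(x^*-c\eta,\,x^*+c\eta)$. Here $c$ may also depend on $x^*$.*

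The proof appears in Appendix C. The effect is analogous to one known for Lorentz's incomplete polynomials [12]: a polynomial with a fixed fraction of its zeros at one point cannot attain its maximum modulus nearby.

*Proof of Corollary 2.* The second condition implies the first by Corollary 1. Suppose that the second condition fails. Take $F_0(x)=\sin(x)/x$, which lies in $\mathcal F$ because its spectrum is bounded and compactly supported. Use infinite targets on $\mathcal A$, and make every other step greedy whenever possible.

By Theorem 2, some open subinterval $J$ of $[-1,1]$ never receives a node. Let $F$ be $F_0$ plus a smooth bump supported in $J$, tall enough that $\max F\ge2$. The two functions agree at every node, so the same run is a run on $F$. It never observes a value above $1$. ∎

### 4.2 A nearly optimal rate

When every step is ambitious, the nodes are almost as evenly spread as a grid.

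**Theorem 3.** *Let $\Pi$ be standard and let every step be ambitious. For $n\ge2$, every subinterval of $[-1,1]$ of length $C\ln^2n/n$ contains one of the first $n$ nodes.*

The proof appears in Appendix D. For an $\alpha$-Hölder objective with $0<\alpha\le1$, the error is therefore $O((\ln^2n/n)^\alpha)$. No deterministic method has worst-case error $o(n^{-\alpha})$, since its run on the zero function leaves a gap that can hide a bump of that order. The method is thus optimal up to logarithms for all $\alpha$ at once.

## 5 Conclusion and Future Work

Spline kernels need only infinitely many ambitious steps. For the Gaussian and multiquadric kernels, ambitious steps of upper density one suffice in every dimension, and on an interval nothing less gives a guarantee.

Three questions remain. We have not shown that upper density one is necessary when $d\ge2$. The rate $h_n$ is probably not sharp in those dimensions. Finally, our counterexample lets the gap $\ell_n-M_n$ become arbitrarily small, and we do not know whether a fixed positive gap, not scaled by $\|f_n\|_\infty$, suffices for every continuous objective.

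## Appendix A: Properties of the Native Spaces

Let $\Gamma(k)=k\ln(e+k)$ for the Gaussian and $\Gamma(k)=k$ for the multiquadric. In both cases $\Gamma(k)/k$ is nondecreasing and at least one, and $\Gamma(2k)\le4\Gamma(k)$. Unless stated otherwise, the degree of a polynomial is its largest degree in a single variable. We write $T_j$ for the Chebyshev polynomials.

The first two lemmas show that $\mathcal F$, at precision $e^{-\Gamma(k)}$, resembles the polynomials of degree of order $k$.

**Lemma 1.** *The Chebyshev coefficients on $[-1,1]^d$ of any $g\in\mathcal G_{n_0}$ satisfy $|a_\alpha|\le Ce^{-c\Gamma(|\alpha|_\infty)}$. Consequently, for $k\ge1$, the truncation of the series to degree less than $k$ approximates $g$ and $\nabla g$ on $[-1,1]^d$ within $Ce^{-c\Gamma(k)}$.*

*Proof.* At a complex point $z$, Cauchy–Schwarz bounds the integral in (2) by $(\int|E(\xi,z)|^2S(\xi)\,d\xi)^{1/2}$. Since $g$ vanishes at the initial nodes, $\pi$ is bounded there, so its coefficients are bounded.

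By (1), in the Gaussian case $g$ is entire and $|g(z)|\le Ce^{C|z|^2}$. In the multiquadric case it is holomorphic and bounded by $C$ on a fixed complex neighborhood of $[-1,1]^d$.

Let $j=|\alpha|_\infty$, and consider a variable whose index is $j$. If $|g|\le M$ when this variable ranges over the Bernstein ellipse of parameter $R$ and the others over $[-1,1]$, then Bernstein's estimate gives $|a_\alpha|\le2^dMR^{-j}$. Take a fixed $R>1$ for the multiquadric and $R=\sqrt{j+2}$ for the Gaussian. The last claim follows by summing, using $|T_j|\le1$ and $|T_j'|\le j^2$. ∎

Let $\chi(x)=\prod_{j=1}^d\sin(x^{(j)})/x^{(j)}$, where $x^{(j)}$ is the $j$th coordinate. Then $c\le\chi\le1$ on $[-1,1]^d$.

**Lemma 2.** *For each integer $k\ge1$ there is a map $\psi_k:[-1,1]\to[-1,1]$ with $\frac12\le\psi_k'\le1$ and the following property. If $q$ is a polynomial of degree at most $k$ and $\psi_k$ acts on each coordinate, then $\chi\cdot(q\circ\psi_k)$ is the restriction of a function in $\mathcal F$ of norm at most $e^{C\Gamma(k)}\max_{[-1,1]^d}|q|$.*

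*Proof.* Put $\psi_k(t)=\sin(\omega t)/\omega$, where $\omega=k^{-1/2}$ for the Gaussian and $\omega=1$ for the multiquadric. Normalize $\max|q|=1$. The Chebyshev coefficients of $q$ are at most $2^d$ in absolute value, and the absolute coefficients of $T_j$ sum to at most $3^j$. Hence the absolute monomial coefficients of $q$ sum to at most $C^k$.

It follows that $q\circ\psi_k$ is a combination of exponentials $e^{i\zeta\cdot x}$ with $|\zeta|_\infty\le\omega k$, whose absolute coefficients sum to at most $C^k\omega^{-dk}\le e^{C\Gamma(k)}$. The spectrum of $\chi e^{i\zeta\cdot x}$ is $2^{-d}$ times the indicator of $\zeta+[-1,1]^d$. On that set, (1) gives $1/S\le e^{Ck}$. The triangle inequality completes the proof. ∎

**Lemma 3.** *For any nodes and every $n\ge n_0$:*

1. *$s_n\ge e^{-C\Gamma(n)}$.*
2. *If $d=1$, then $\sigma_n(u)\ge c_n\prod_{i\le n}|u-x_i|$ on $\mathcal X$ for some $c_n>0$.*
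3. *If $\mathcal X$ is convex, then $\sigma_n(x_{n+1})\le Cn^2s_n\Delta_{n+1}$.*

*Proof.* Apply Lemma 2 with $k=n$ to $q(t)=\prod_{i\le n}(t^{(1)}-\psi_n(x_i^{(1)}))$. The resulting function vanishes at the nodes and has norm at most $2^ne^{C\Gamma(n)}$. This gives part 2. The set $\psi_n(\mathcal X)$ contains a segment parallel to the first axis, of length bounded below. A monic polynomial of degree $n$ reaches modulus $c^n$ on such a segment. This gives part 1.

For part 3, let $g\in\mathcal G_n$. By Lemma 1 and part 1, a polynomial $q$ of degree at most $Cn$ approximates $g$ and $\nabla g$ within $s_n$. Thus $\|q\|_\infty\le2s_n$. Markov's inequality on a convex body [18] states that $\|\nabla q\|_\infty\le C_{\mathcal X}m^2\|q\|_\infty$ when $q$ has total degree $m$. So $g$ is $Cn^2s_n$-Lipschitz on $\mathcal X$. It vanishes at the earlier node nearest to $x_{n+1}$, which gives the claim. ∎

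*Proof of Proposition 3.* When (G) holds, the calculation in Proposition 2 gives $\sigma_n(x_{n+1})\ge c\Delta_n^{\rho/2}s_n$. Lemma 3 then gives $\Delta_{n+1}\ge cn^{-2}\Delta_n^{\rho/2}$. Hence $t_n=\ln(1/\Delta_n)$ satisfies
$$t_{n+1}\le C+2\ln n+\tfrac\rho2t_n$$
for all large $n$. By induction, $t_n\le C'+\frac4{2-\rho}\ln n$, where $C'$ may depend on the run. Substituting in (G) proves the claim with $\kappa=2\rho/(2-\rho)$. ∎

## Appendix B: Coverage (Proof of Theorem 1)

We use two more lemmas. The first is a version of the determinant argument of [6], applied to kernels in [13].

**Lemma 4.** *If $z_n\le n/2$, then $s_n\le Ce^{-c\Gamma(n^{1/d})}$.*

*Proof.* We may assume $n\ge4$. Let $N\ge n/2$ be the number of ambitious nodes among the first $n$. Form the $N\times N$ matrix with entries $v_j(x_i)/\|v_j\|$, where $x_i$ and $x_j$ range over these nodes. It is triangular, and by Propositions 1 and 2 its diagonal entries are at least $\lambda_ns_n$.

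Let $k=\lfloor(n/4)^{1/d}\rfloor$. By Lemma 1, the entries are bounded by $C$, and they differ by at most $Ce^{-c\Gamma(k)}$ from those of a matrix of rank at most $k^d\le N/2$. So all singular values are at most $CN$, and at least half are at most $CNe^{-c\Gamma(k)}$. Taking the $N$th root of the determinant gives
$$\lambda_ns_n\le Cne^{-c\Gamma(k)/2}.$$
Since $\Gamma(k)\ge c\Gamma(n^{1/d})$, the polynomial factor $n/\lambda_n$ can be absorbed. ∎

The second lemma supplies many polynomials concentrated in a given cube. Counting concentrated functions to bound a density goes back to Landau [11].

**Lemma 5.** *Let $R\subseteq[-1,1]^d$ be an axis-parallel cube of half-width $r$, and let $p\ge1$ be an integer. There is a set $Y$ of $p^d$ points in the concentric cube of half-width $r/2$, and there are polynomials $q_y$, $y\in Y$, of degree at most $Cp/r$, such that*

- *$q_y(y)=1$, and $q_y$ vanishes on the rest of $Y$;*
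- *$|q_y|\le C^p$ on $[-1,1]^d$;*
- *$|q_y|\le e^{-p}$ on $[-1,1]^d\setminus R$.*

*Proof.* We first work in one coordinate. Place $p$ points with spacing $r/p$ within $r/2$ of the center. Let $N$ be the least odd integer with $N\ge12e^2(3e)^d/r$. The function $D(u)=\sin(N\arcsin u)/(Nu)$ is a polynomial of degree $N-1$. It satisfies $D(0)=1$ and $|D(u)|\le\min\{1,1/(N|u|)\}$ on $[-1,1]$. Define
$$q_y(t)=D\Big(\frac{t-y}2\Big)^p\prod_{y'\ne y}\frac{t-y'}{y-y'}.$$
Its degree is less than $Np$. The product of the denominators has modulus at least
$$(r/p)^{p-1}(p-1)!\,2^{1-p}\ge\big(r/(2e)\big)^{p-1}.$$

If $|t-y|\le r/2$, then $|t-y'|\le3r/2$, so $|q_y(t)|\le(3e)^p$. If $|t-y|\ge r/2$, then $|t-y'|\le3|t-y|$, so
$$|q_y(t)|\le\Big(\frac2{N|t-y|}\Big)^p\Big(\frac{6e|t-y|}r\Big)^p\le e^{-p}(3e)^{-dp}.$$
Now take products over the $d$ coordinates. Outside $R$, the second bound applies to at least one factor. ∎

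*Proof of Theorem 1.* Let $A$ be the set of indices $i\le n$ such that $x_i$ is ambitious and lies outside $Q$. Let $Z$ contain the other indices up to $n$. Put $p=\lfloor\varepsilon hn^{1/d}\rfloor$, where $\varepsilon\in(0,1)$ is a small constant fixed in Step 1.

Assume $h\ge C_*h_n$, where $C_*$ is a large constant chosen after $\varepsilon$. Since $h\le1$, this forces $n$ to be as large as we wish. Also $p^d\le n$ and
$$p\ge\tfrac12\varepsilon hn^{1/d}\ge\tfrac12\varepsilon C_*(n\ln n)^{1/(d+1)}.\tag{4}$$
The number of ambitious nodes in $Q$ is $|Z|-z_n$, so it suffices to prove $|Z|>p^d/2$. Suppose instead that $|Z|\le p^d/2$. Then $z_n\le n/2$ and Lemma 4 applies.

**Step 1: Test functions.** For every $k$, the set $\psi_k(Q)$ contains a cube of half-width $h/2$. We may therefore fix an integer $k$ with $p\le k\le Cp/h$ that bounds the degrees in Lemma 5, and apply that lemma inside $\psi_k(Q)$. Pull the points back by $\psi_k$, apply Lemma 2, and normalize.

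This gives a set $Y\subseteq Q$ of $p^d$ points and functions $g_y\in\mathcal F$. Each $g_y$ equals one at $y$ and zero on the rest of $Y$, and
$$|g_y|\le Ce^{-p}\ \text{ on }\mathcal X\setminus Q,\qquad\|g_y\|\le e^{C\Gamma(k)}.$$
For small $\varepsilon$ we have $\Gamma(k)\le C\varepsilon\Gamma(n^{1/d})$. By Lemma 4, we can fix $\varepsilon$ so that, for large $n$,
$$ns_n\|g_y\|\le\tfrac12\qquad\text{for all }y\in Y.\tag{5}$$

**Step 2: Removing the indices in $Z$.** For $w\in\mathbb R^Y$ let $g=\sum_yw_yg_y$. Proposition 1, applied successively to the values of $g$, gives
$$I_ng=I_{n_0}g+\sum_{i=n_0+1}^na_iv_i,\qquad a_i=(g-I_{i-1}g)(x_i).$$
Impose $g(x_i)=0$ for $i\le n_0$, and $a_i=0$ for every other $i\in Z$. These are $|Z|$ linear conditions on $w$, so they define a subspace $W$ of dimension at least $p^d/2$. For $w\in W$,
$$I_ng=\sum_{i\in A}a_iv_i.$$

**Step 3: Interpolation expands a large subspace.** Define
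$$V=[v_j(x_i)]_{i,j\in A},\qquad U=[v_j(y)]_{y\in Y,\,j\in A},\qquad a=(a_i)_{i\in A}.$$
The matrix $V$ is triangular with unit diagonal. For $w\in W$, the vector $Va$ lists the values of $g$ at nodes outside $Q$. The vector $Ua$ lists the values of $I_ng$ on $Y$, where $g$ takes the values $w$. Using $\|w\|_1\le\sqrt n\|w\|_2$, Proposition 1 and (5), we obtain
$$\|Va\|_2\le Cne^{-p}\|w\|_2,\qquad\|Ua-w\|_2\le\tfrac12\|w\|_2.$$

The second inequality shows that $w\mapsto Va$ is injective on $W$. On its image, the matrix $L=UV^{-1}$ expands every vector by at least $e^p/(2Cn)$, which exceeds $e^{p/2}$ by (4). Thus at least $p^d/2$ singular values of $L$ exceed $e^{p/2}$, and
$$\det(I+L^TL)\ge e^{p^{d+1}/2}.\tag{6}$$

**Step 4: The data-based scores limit the expansion.** Take the pool $\mathcal U=\{x_i:i\in A\}\cup Y$, which has at most $2n$ points. The diagonal entries of $V^TV+U^TU$ are the data-based scores on this pool. Since $\det V=1$, Hadamard's inequality and Proposition 2 give
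$$\det(I+L^TL)=\det(V^TV+U^TU)\le\prod_{j\in A}\mathsf{score}_{\mathcal U}(x_j)\le\Big(\frac{2n}{\lambda_n^2}\Big)^n\le e^{Cn\ln n}.$$
Together with (6), this gives $p^{d+1}\le2Cn\ln n$. For large $C_*$ this contradicts (4). ∎

## Appendix C: The Blind Spot (Proof of Theorem 2)

**Step 1: The interpolants converge.** We claim that $s_n\to0$ in every run. Otherwise there are $g_n\in\mathcal G_n$ with $\|g_n\|_\infty$ bounded below. By Lemma 1, a subsequence converges uniformly to a nonzero function with geometrically decaying Chebyshev coefficients. This function is analytic near $[-1,1]$ and vanishes at infinitely many nodes, which is impossible.

By Proposition 1, $f_n\to F_0$ uniformly. Hence the maximizers of $f_n$ tend to $x^*$, and so do the nodes selected at greedy steps.

**Step 2: Greedy targets exist.** For large $n$, all maximizers of $f_n$ are interior. If none is a node, take $\ell_n=M_n$.

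Otherwise let the node $x_i$ be a maximizer. Near $x_i$ we have $M_n-f_n(u)=O((u-x_i)^2)$, while Lemma 3 bounds $\sigma_n(u)$ below by a positive multiple of $|u-x_i|$. Take $\ell_n=M_n+\delta$. With $n$ fixed, the ratio in (3) at $u=x_i+\sqrt\delta$ is $O(\sqrt\delta)$. At any point where $f_n<M_n-1/n$, the ratio is at least $1/(ns_n)$. The step is therefore greedy for small $\delta>0$. This proves part 1.

**Step 3: A bound in the complex plane.** Let $g\in\mathcal G_n$. Since $|g|\le s_n$ on $[-1,1]$, Lemma 1 shows that its Chebyshev coefficients satisfy
$$|a_j|\le\min\{2s_n,\ Ce^{-c_0\Gamma(j)}\}$$
for some $c_0>0$. The function $\arccos$ is holomorphic near $x^*$ and real at $x^*$. Hence there is a constant $C_0$, depending on $x^*$, such that
$$|T_j(z)|=|\cos(j\arccos z)|\le e^{C_0jR}$$
whenever $|z-x^*|\le R\le(1-|x^*|)/2$.

Assume also that $C_0R\le c_0/2$. The terms of the series with $j\ge K$ then contribute at most $Ce^{-c_0\Gamma(K)/4}$. By Lemma 3, this is at most $s_n$ when $K=C_1n$, for a large integer $C_1$ that does not depend on $R$. Therefore
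$$|g(z)|\le3C_1n\,s_n\,e^{C_0C_1Rn}\qquad\text{for }|z-x^*|\le R.\tag{7}$$

**Step 4: Ambitious steps avoid the cluster.** Take $R=c\eta$, with $c$ small enough that Step 3 applies and $C_0C_1R\le\eta$. Put $r=R/7$. By Step 1 and the density assumption, for all large $n$ at least $m=\lceil\eta n\rceil$ of the first $n$ nodes lie within $r$ of $x^*$.

Let $g\in\mathcal G_n$ and $|u-x^*|\le r$. Divide $g(z)$ by the product of $z-x_i$ over $m$ such nodes, and apply the maximum principle on $|z-x^*|\le R$. Each factor has modulus at most $2r$ at $u$ and at least $6r$ on the boundary. By (7), after taking the supremum over $g$,
$$\sigma_n(u)\le3^{-m}\cdot3C_1n\,s_ne^{\eta n}\le3C_1n\,(e/3)^{\eta n}s_n.$$

For large $n$ this is less than $\lambda_ns_n$. By Proposition 2, only finitely many ambitious nodes lie within $r$ of $x^*$. The greedy nodes converge to $x^*$, which proves part 2. ∎

## Appendix D: The Rate on an Interval (Proof of Theorem 3)

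For the Gaussian let $b(z)=z$. For the multiquadric let $b(z)=\tanh(\theta z)$ with $\theta=\pi/(2\gamma)$. In both cases $b$ is odd, it is increasing and concave on $[0,\infty)$, and $b(t)\asymp t$ and $b(t)\le2$ on $[0,2]$. Put
$$B_n(z)=\prod_{i\le n}b(z-x_i),\qquad P_n=|B_n|,\qquad P_0=1.$$

**Step 1: A product formula.** We show that, for $n\ge n_0$, there is a number $c_n>0$ depending on the nodes such that
$$c_nP_n\le\sigma_n\le Cn\,c_nP_n\qquad\text{on }[-1,1].\tag{8}$$

For the Gaussian, $\sigma_n(u)^2$ is the kernel determinant of $(t_1,\dots,t_{n+1})=(x_1,\dots,x_n,u)$ divided by that of the nodes. As in [20], we use the Harish-Chandra–Itzykson–Zuber formula [8]:
$$\det[e^{2\gamma t_it_j}]=c_{n,\gamma}\prod_{i<j}(t_i-t_j)^2\int\exp\Big(2\gamma\sum_{i,j}|H_{ij}|^2t_it_j\Big)dH,$$
where $H$ is a Haar distributed unitary matrix. The matrix $[|H_{ij}|^2]$ is doubly stochastic, so the exponent varies by at most $8\gamma$ as $u$ ranges over $[-1,1]$. The kernel determinant is the left side times $\prod_ie^{-2\gamma t_i^2}$. This proves (8).

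For the multiquadric, consider the strip $|\operatorname{Im}z|\le\gamma/2$. On its boundary, $|B_n|=1$ and $|B_n'|\le2\theta n$. Its only zeros inside the strip are the nodes. By (1) and (2), every $g\in\mathcal G_n$ is holomorphic inside the strip and continuous on it, with $|g(z)|\le C(1+|z|)$. The maximum principle for $g(z)e^{-z^2}/B_n(z)$ gives $\sigma_n\le CP_n$.

Conversely, $g(z)=B_n(z)e^{-z^2}$ vanishes at the nodes. Since $1/S(\xi)\le C\xi^2e^{\gamma|\xi|}$, shifting contours and applying Plancherel's theorem gives
$$\|g\|^2\le C\sum_\pm\int_{\mathbb R}|g'(t\pm i\gamma/2)|^2dt\le Cn^2.$$
Hence $\sigma_n\ge cP_n/n$, which proves (8).

Fix $n$, which we may assume is large. By (8), Proposition 2 and part 3 of Lemma 3,
$$P_{j-1}(x_j)\ge n^{-C}\|P_{j-1}\|_\infty,\qquad|x_i-x_j|\ge n^{-C}\qquad(i,j\le n,\ i\ne j).\tag{9}$$
The initial nodes are covered by increasing $C$.

**Step 2: A lower bound at each node.** We claim that, for every $k\le n$,
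$$\prod_{j\le n,\ j\ne k}|b(x_k-x_j)|\ge e^{-C\ln^2n}\|P_n\|_\infty.\tag{10}$$
The proof adapts an argument of Andrievskii and Nazarov [1] for polynomial Leja points.

Translate so that $x_k=0$, and fix a constant $\beta\in(\frac12,1)$ close to one. We go through $j=n,n-1,\dots,k+1$, keeping two *anchors* $-l<0<r$. Initially $l=r=\infty$. If $-\beta l<x_j<\beta r$, call $j$ a *switch* and move the anchor on that side to $x_j$. By the separation in (9), there are at most $C\ln n$ switches.

Let $\nu_n$ be the unit mass at a maximizer of $P_n$. After processing $j$, let $\nu_{j-1}$ put mass $r/(l+r)$ at $-l$ and mass $l/(l+r)$ at $r$. If one anchor is infinite, put all the mass on the other. Define $\Phi_j=\int\ln P_j\,d\nu_j$. These numbers are finite because the nodes are distinct.

At a switch, the mass on the unmoved anchor does not increase, so $\nu_{j-1}$ arises from $\nu_j$ by moving mass to $x_j$. The two bounds in (9) therefore give
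$$\Phi_j\le\Phi_{j-1}+\ln|b(x_j)|+C\ln n.$$

At any other index $\nu_{j-1}=\nu_j$, and we claim that the same inequality holds without the last term. By symmetry assume $x=x_j>0$, so that $x\ge\beta r$. We must show that
$$\int\ln|b(x-y)|\,d\nu_j(y)\le\ln b(x).$$

- If $l=\infty$, this follows from $|x-r|\le x$.
- If $l<\infty$ and $x>r$, it follows from Jensen's inequality, since $\nu_j$ has mean zero and $\ln b$ is concave on $(0,\infty)$.
- If $l<\infty$ and $\beta r\le x<r$, concavity gives $b(x+l)/b(x)\le1+l/x$. Also $b(r-x)/b(x)\le C(1-\beta)\le e^{-2}$ by the choice of $\beta$. Hence
$$r\ln\frac{b(x+l)}{b(x)}+l\ln\frac{b(r-x)}{b(x)}\le\frac{rl}x-2l\le0.$$

Summing over $j$ gives
$$\ln\|P_n\|_\infty=\Phi_n\le\Phi_k+\sum_{j>k}\ln|b(x_j)|+C\ln^2n.$$
Finally, $\Phi_k\le\ln(2\|P_{k-1}\|_\infty)\le\ln P_{k-1}(x_k)+C\ln n$ by (9). This proves (10).

**Step 3: No long gap.** Return to the original coordinates. Suppose that a closed subinterval of half-width $h$ contains none of the first $n$ nodes. Put $p=\lfloor\varepsilon nh\rfloor$ for a small constant $\varepsilon$. We may assume $p\ge1$, since otherwise $h<1/(\varepsilon n)$.

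Lemma 5 gives a point $y$ at distance at least $h/2$ from the nodes and a polynomial $q$ of degree at most $C\varepsilon n$. They satisfy $q(y)=1$, $\|q\|_\infty\le C^p$, and $|q|\le e^{-p}$ at every node. The residue theorem gives
$$1=\sum_{k\le n}\frac{B_n(y)\,q(x_k)}{(y-x_k)B_n'(x_k)}+\frac1{2\pi i}\oint\frac{B_n(y)\,q(z)}{B_n(z)(z-y)}\,dz.\tag{11}$$

For the Gaussian, integrate over $|z|=4$, where $|B_n(y)/B_n(z)|\le(2/3)^n$. For the multiquadric, integrate over the boundary of the rectangle $|\operatorname{Re}z|\le4$, $|\operatorname{Im}z|\le\gamma/2$. Since $|\tanh w|\ge\tanh|\operatorname{Re}w|$, the same ratio is at most $(\tanh2\theta/\tanh3\theta)^n$ there.

On either contour, the coefficient bound in the proof of Lemma 2 gives $|q|\le e^{C\varepsilon n}$. For small $\varepsilon$ and large $n$, the last term in (11) therefore has modulus at most $\frac12$. Applying (10) to the sum gives
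$$\frac12\le\frac{Cn}h\,e^{-p}\,e^{C\ln^2n}.$$
Since $1/h\le n$, we conclude that $p\le C\ln^2n$, and hence $h\le C\ln^2n/n$. ∎
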